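# Half a nat per step: local Bayesian plasticity is optimal in a large, sparsely driven linear neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synapse sees its own spikes and an error signal shared by the whole neuron. Aitchison et al. proposed that it should apply Bayes' rule to these data. Synapses might, however, do better as a team, using their postsynaptic potentials (PSPs) to signal to one another. We prove that they cannot, to leading order, in a linear neuron with $n\to\infty$ synapses, independent sparse inputs, independently drifting targets and noisy linear feedback, run for $O(n)$ steps. The result covers every local rule whose PSPs have bounded moments, with no limit on memory or computation. Under any such rule the synapses gain, in total, at most half a nat per step about their own targets. Their error is bounded below by an explicit learning curve, which exact local Bayesian inference attains. Both bounds survive if the synapses may also broadcast a vanishing fraction of the entropy of their spike trains, whereas any fixed fraction can give an arbitrarily large improvement. We also find the unavoidable cost of Synaptic Sampling: for Gaussian Ornstein–Uhlenbeck drift, it multiplies the best steady-state error by between two and four.

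## 1 Introduction

A neuron has thousands of synapses to adjust and, at best, one error signal to guide them. Each synapse knows when its own input fired, but not which other inputs fired with it. It therefore cannot tell how much of the error is its own. A theory of plasticity should say how much can be learned under this handicap.

Aitchison et al. [1] proposed Bayesian Plasticity, in which each synapse maintains a posterior over its target weight from local data. In their simulations this beat the delta rule at every learning rate tested. They singled out the restriction to local data as possibly their main theoretical contribution, and left its properties open (their Sec. M2). How much better could a different local rule do?

Bayes' theorem does not settle this. It tells one synapse how to estimate its target when the behavior of the others is fixed. But every PSP also changes the error signal that the others receive. Synapses could store their spike histories, mis-set their PSPs to pass messages, and reanalyze old errors together. Signaling through actions is known to help in decentralized control [2]. There is also much to gain here, since an observer who sees all the spikes can learn far faster.

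We show that, for a large linear neuron with independent sparse inputs, these strategies bring no improvement at leading order. Earlier optimality results for related problems restrict the form of the update [3, 4]. Ours restricts only what a synapse can see and the size of its PSPs.

## 2 Results

We use the linear-feedback neuron of [1]. At step $t$, input $i$ spikes ($x_{it}=1$) independently with probability $p_i=\nu_ik/n$. Here $k$ is the mean number of spikes per step, and the relative rates $\nu_i$ have mean one and limiting distribution $\lambda$. Firing is sparse: $n^\gamma\le k\le n^{1-\gamma}$ for some fixed $\gamma>0$. The target weight is $W_i(t/n)$, where the $W_i$ are independent copies of a process $W$, such as the log-normal drift of [1]. With PSP amplitudes $w_{it}$, the error and feedback are

$$\delta_t=\frac1{\sqrt k}\sum_i\big(W_i(t/n)-w_{it}\big)x_{it},\qquad f_t=\delta_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\rho).\tag{1}$$

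The neuron runs for $T=\lfloor\alpha n\rfloor$ steps. The constants $\alpha,\rho>0$ are arbitrary, and $n\to\infty$.

A *local rule* sets $w_{it}$ by any randomized function of the synapse's data $\mathcal D_{it}$. These consist of its own history and the public record $\Pi_t$, which holds the past feedback and any bits that synapses have broadcast. We impose two conditions:

**(A)** Every moment of $w_{it}$ is bounded, uniformly in $n,i,t$.

**(B)** At most $o(nk\log n)$ bits are broadcast.

The rules of [1] broadcast nothing. Condition (B) allows any vanishing fraction of the entropy of the spike trains, which is $\Theta(nk\log n)$. Mild regularity conditions on $W$ and the rates are given in Methods, Sec. M1, and are assumed throughout.

Our first result limits how fast synapses acquire information. Let $N_t=\operatorname{Var}(f_t\mid\Pi_t)$.

**Theorem 1.** *For every local rule satisfying (A) and (B),*

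$$\sum_i I(W_i;\mathcal D_{i,T+1})\le\frac12\sum_{t\le T}\mathbb E\Big[1-\frac\rho{N_t}\Big]+o(n)\le\frac T2+o(n).\tag{2}$$

The usual capacity bound is $\frac12\log(N_t/\rho)$ per step, which can be arbitrarily large when the noise is small. The proof shows that the excess over Eq. (2) is tied up in correlations between the spikes of different synapses.

To describe the best possible error, consider one weight observed in white noise, $dY=\sqrt{J(u)}\,W(u)\,du+dB$, where $B$ is a Brownian motion. Let

$$d_J(u)=\mathbb E\operatorname{Var}\big(W(u)\mid Y_{[0,u]}\big).$$

For $\beta\ge1$, define the learning curve $\mathcal E_\beta$ by

$$\mathcal E_\beta(u)=\beta\int\nu\,d_{\nu/N}(u)\,\lambda(d\nu),\qquad N(\cdot)=\rho+\mathcal E_\beta(\cdot).\tag{3}$$

This equation has a unique continuous nonnegative solution (Sec. S4). It describes synapses that treat one another as white noise.

The parameter $\beta$ accommodates the second hypothesis of [1], Synaptic Sampling. Let $\mu_{it}$ and $\sigma_{it}^2$ be the exact mean and variance of $W_i(t/n)$ given $\mathcal D_{it}$. Consider rules with

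$$\operatorname{Var}(w_{it}\mid\mathcal D_{it})\ge(\beta-1)\,\sigma_{it}^2.\tag{4}$$

For $\beta=1$ this is no restriction. For $\beta=2$ it requires PSP variability to be at least as large as the uncertainty.

**Theorem 2.** *(a) Every local rule satisfying (A), (B) and Eq. (4) obeys*

$$\frac1T\sum_{t\le T}\big(\mathcal E_\beta(t/n)-\mathbb E\delta_t^2\big)_+\to0 .$$

*(b) Let $w_{it}=\mu_{it}+\sqrt{\beta-1}\,(w'_{it}-\mu_{it})$, where $w'_{it}$ is a fresh draw from the local posterior, and broadcast nothing. This rule satisfies the conditions of (a), and*

$$\frac1T\sum_{t\le T}\big|\mathbb E\delta_t^2-\mathcal E_\beta(t/n)\big|\to0 .$$

Thus the local posterior mean is asymptotically optimal on every interval of length proportional to $n$. Accepting larger errors early cannot buy smaller errors later. The cerebellar and reinforcement signals of [1] are functions of $f_t$, so Theorem 1 and the lower bound $\mathcal E_1$ apply to them as well.

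An exact posterior is a complicated object, but for Gaussian drift two variables per synapse suffice. Let $W$ be a stationary Gaussian Ornstein–Uhlenbeck (OU) process with mean $\mu_{\rm prior}$, variance $\sigma^2_{\rm prior}>0$ and time constant $\tau_0$. Writing $d_\nu$ for $d_{\nu/N}$, the Kalman–Bucy equation is

$$\dot d_\nu=-\frac{\nu\,d_\nu^2}{N}-\frac2{\tau_0}\big(d_\nu-\sigma_{\rm prior}^2\big),\qquad d_\nu(0)=\sigma^2_{\rm prior}.\tag{5}$$

This is the variance update of [1], their Eq. (4b), with the spike replaced by its mean. Their update for the mean, Eq. (4a), becomes

$$w_{i,t+1}-w_{it}=\frac{d_{\nu_i}(t/n)}{N(t/n)\sqrt k}\,x_{it}f_t-\big(1-e^{-1/(\tau_0n)}\big)(w_{it}-\mu_{\rm prior}).\tag{6}$$

**Proposition 3.** *For Gaussian OU drift and uniformly bounded $\nu_i$, the rule (6), with $\beta=1$ and $w_{i1}=\mu_{\rm prior}$, has $\mathbb E\delta_t^2=\mathcal E_1(t/n)+o(1)$ uniformly in $t\le T$.*

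The linear-feedback comparison in Fig. 3 of [1] was run without sampling. Theorem 2 gives the least that sampling can cost.

**Corollary 4.** *For Gaussian OU drift, the limits $\mathcal E_\beta(\infty)$ exist and*
$$2\le\mathcal E_2(\infty)/\mathcal E_1(\infty)\le4 .$$
*The ratio tends to $4$ when $\rho\to0$ and then $\tau_0\to\infty$.*

One factor of two is the variability itself. The rest arises because each synapse's variability is noise for the others. The slowing is clearest for fixed standard normal targets and equal rates. In that case $d=\mathcal E_\beta/\beta$ solves $\dot d=-d^2/(\rho+\beta d)$, so

$$u=\beta\log(1/d)+\rho\,(1/d-1).\tag{7}$$

As $\rho\to0$, uncertainty falls as $e^{-u}$ without sampling and as $e^{-u/2}$ with it. The first inequality in Eq. (2) is asymptotically an equality in this example when $\beta=1$ (Sec. S6).

The same example shows that condition (B) is sharp.

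**Proposition 5.** *For fixed standard normal targets and equal rates, there is a rule satisfying (A) that broadcasts at most $Cnk\log n$ bits, with $C$ an absolute constant, and has $\mathbb E\delta_t^2\le6\rho+o(1)$ for $2n<t\le T$.*

For large $\alpha$, these bits are an arbitrarily small fraction of the spike-train entropy. Yet $\mathcal E_1\ge e^{-\alpha}$ on $[0,\alpha]$ by Eq. (7). Taking $\rho$ small therefore makes the improvement arbitrarily large.

## 3 Discussion

In this model, more elaborate synapses do not improve on local Bayesian inference. Within the limits on PSP size, a leading-order gain requires communication comparable to sharing the spike trains themselves. Synaptic Sampling may be useful downstream, but no local rule can avoid its cost to learning.

In statistical physics, Vicente, Kinouchi and Caticha found optimal rules for tracking a drifting perceptron within the class of modulated Hebbian updates [3]. For fixed targets and equal rates, curves of the form (3) are familiar from Bayesian online learning and streaming message passing [5, 6]. Our contribution is the converse over all local rules satisfying (A) and (B).

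In statistics, the closest converses show that approximate message passing is optimal among first-order methods with Lipschitz updates and a fixed number of iterations [4], or among polynomials of limited degree [7]. Those results concern a fixed signal and a fixed data set. Here the updates are arbitrary, the targets drift, and the learner alters its own observations at each of $\Theta(n)$ steps. Communication lower bounds for regression [8, 9] do allow arbitrary protocols, but give orders of magnitude rather than exact errors. In neuroscience, filters with and without weight correlations were compared in [10].

The proof uses several earlier ideas. The starting inequality in Sec. M2.1 is the dependence-balance principle of Hekstra and Willems [11]. That a large product set cannot concentrate an inner product underlies the gap-Hamming bound [12], and Lemma 2 is in the same spirit. Lemma 4 uses the standard rectangle property of communication protocols. Half a nat is also the limiting throughput of matched-filter receivers in random code-division multiple access [13]. There the signaling scheme is fixed, whereas here it is chosen adaptively.

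The results are asymptotic, with $n\to\infty$ taken before any long-time or low-noise limit. They do not cover dense or correlated inputs, or recurrent networks. For cerebellar and reinforcement feedback we prove lower bounds only.

# Methods

We specify the model in Sec. M1, prove Theorem 1 in Sec. M2, and prove Theorem 2 in Sec. M3.

## M1 Description of the model

### M1.1 Inputs and targets

The rates satisfy $\nu_i>0$, $\frac1n\sum_i\nu_i=1$ and $\max_i\nu_i=n^{o(1)}$. Their empirical distribution converges weakly to $\lambda$, which has mean one and finite variance. Normalized log-normal rates qualify almost surely.

The process $W$ has a law $\pi$ that does not depend on $n$. Its paths are right-continuous with left limits. It is continuous in mean square, and each of its moments is bounded on bounded intervals. Targets, spikes and noise are mutually independent, and the noise is independent across steps.

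### M1.2 Local rules

Synapse $i$ has independent private random seeds $\Omega_{i0},\Omega_{i1},\dots$. Its private history before step $t$ consists of its seeds and spikes with index below $t$.

Bits are broadcast one at a time, in a fixed schedule of slots between steps. The record so far determines the sender. The record and the sender's private history determine the bit.

The data $\mathcal D_{it}$ are the private history together with $\Pi_t$, and $w_{it}$ is a function of $(\mathcal D_{it},\Omega_{it})$. All these functions need only be measurable. They may depend on $n,i,t$ and on every parameter of the model.

### M1.3 Notation

Put $e_{it}=W_i(t/n)-w_{it}$, $\tilde x_{it}=x_{it}-p_i$ and $v_i=p_i(1-p_i)$. Constants $c,C>0$ may change between lines. Note that $p_{\max}\le n^{-c}$ and $p_{\max}/k=n^{-1+o(1)}$.

Let $\mathcal F_t$ be generated by all target paths, all seeds, the spikes before $t$, and $\Pi_t$. The spikes $x_t$ and noise $\xi_t$ are independent of $\mathcal F_t$. Write $f_t=S_t+U_t+\xi_t$, where

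$$S_t=\frac1{\sqrt k}\sum_ip_ie_{it},\qquad U_t=\frac1{\sqrt k}\sum_ie_{it}\tilde x_{it},\qquad M_t=\mathbb E[U_t^2\mid\mathcal F_t]=\frac1k\sum_iv_ie_{it}^2.\tag{M.8}$$

Then $m_t:=\mathbb E[f_t\mid\Pi_t]=\mathbb E[S_t\mid\Pi_t]$, and

$$N_t=\rho+\mathbb E[M_t\mid\Pi_t]+\operatorname{Var}(S_t\mid\Pi_t).\tag{M.9}$$

Let $[\cdot]_b$ denote clipping to $[-b,b]$, with $b=k^{1/8}$, and put $z_t=[f_t-m_t]_b$. We write $\langle A_t\rangle=T^{-1}\sum_t\mathbb EA_t$.

Call a family of variables *tame* if each moment is bounded uniformly in $n,i,t$. Both $e_{it}$ and $M_t$ are tame. So is $U_t$, by Rosenthal's inequality.

Call $A_t$ *negligible* if $\langle|A_t|\rangle\le Cn^{-c}$, uniformly in any synapse index, and $n^{-C}A_t$ is tame. The second condition is immediate for every variable below. A tame multiple of a negligible variable is negligible, as one sees by truncating the tame factor at $n^{c/2}$. Conditional expectation preserves both properties.

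## M2 The information available to synapses

### M2.1 The mean and variance of the feedback are public

Let $X_i$ be the private history of synapse $i$ through step $T$. Put $Z_i=(W_i,X_i)$, $Z=(Z_i)_i$ and $\Pi=\Pi_{T+1}$. Let $H$ be the sum, over broadcast bits, of the entropy of each bit given the preceding record. By (B), $H=o(nk\log n)$.

Each bit is determined by the preceding record and its sender's $X_i$. With $I_{it}=I(Z_i;f_t\mid\Pi_t)$, the chain rule and the Gaussian maximum-entropy bound give

$$I(Z;\Pi)=H+\sum_tI(Z;f_t\mid\Pi_t)\le H+\frac T2\langle\log(N_t/\rho)\rangle,\tag{M.10}$$

$$\sum_iI(Z_i;\Pi)\ge H+\sum_{i,t}I_{it},\qquad\sum_iI(X_i;\Pi)\ge H.\tag{M.11}$$

Since the $Z_i$ are independent,

$$\Gamma:=I(Z;\Pi)-\sum_iI(Z_i;\Pi)=\mathbb E\,\mathrm{KL}\Big(P_{Z|\Pi}\,\Big\|\,\bigotimes_iP_{Z_i|\Pi}\Big)\ge0.\tag{M.12}$$

Together these imply $\langle\sum_iI_{it}\rangle\le\langle N_t\rangle/(2\rho)$. This budget prevents synapses from signaling through the mean or variance of the feedback.

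**Lemma 1.** *The variables $(S_t-m_t)^2$, $z_t^2-(U_t+\xi_t)^2$ and $N_t-\rho-M_t$ are negligible.*

*Proof.* Write $\partial h=\mathbb E[h\mid\Pi_t,f_t]-\mathbb E[h\mid\Pi_t]$. Let $h$ be a tame function of $(Z_i,\Pi_t)$, and fix a small $\epsilon>0$. Truncating at $n^\epsilon$ and applying Pinsker's inequality gives, for large $n$,

$$\|\partial h\|_2\le n^\epsilon\sqrt{2I_{it}}+n^{-2}.$$

Apply this to $e_{it}$ and $e_{it}^2$, and sum over $i$ using Cauchy–Schwarz:

$$\langle(\partial S_t)^2\rangle\le Cn^{2\epsilon}p_{\max}\langle N_t\rangle,\qquad\langle(\partial M_t)^2\rangle\le Cn^{2\epsilon}\frac{p_{\max}}k\langle N_t\rangle.\tag{M.13}$$

Let $\Delta=\langle(S_t-m_t)^2\rangle$, which is finite. Since $\mathbb E[f_t\mid\mathcal F_t]=S_t$,

$$\Delta=\langle(S_t-m_t)(f_t-m_t)\rangle=\langle\partial S_t\,(f_t-m_t)\rangle\le Cn^{-c}\langle N_t\rangle\le Cn^{-c}(C+\Delta).$$

Hence $\Delta\le Cn^{-c}$ and $\langle N_t\rangle\le C$.

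Next, $|z_t-U_t-\xi_t|\le|S_t-m_t|+(|U_t+\xi_t|-b)_+$. The square of this bound is negligible and $U_t+\xi_t$ is tame, which gives the second claim.

Finally, let $M_t^\circ=M_t-\mathbb E[M_t\mid\Pi_t]$. Because $\mathbb E[(U_t+\xi_t)^2\mid\mathcal F_t]=M_t+\rho$,

$$\langle(M_t^\circ)^2\rangle=\langle M_t^\circ(U_t+\xi_t)^2\rangle=\langle z_t^2\,\partial M_t\rangle+O(n^{-c}).$$

This is $O(n^{-c})$ by Eq. (M.13) and $z_t^2\le n^{1/4}$. Equation (M.9) gives the third claim. ∎

### M2.2 The remaining information lies in correlations

**Lemma 2.** $\sum_iI(Z_i;\Pi)\le H+\frac T2\langle M_t/N_t\rangle+o(n)$.

*Proof.* By Eqs. (M.10) and (M.12) and Lemma 1, it suffices to show that

$$\Gamma\ge\frac T2\Big\langle\log\Big(1+\frac{M_t}\rho\Big)-\frac{M_t}{M_t+\rho}\Big\rangle-o(n).\tag{M.14}$$

*Step 1: few spikes can be identified from the record.* Define

$$\hat p_{it}=P(x_{it}=1\mid W_i,\Omega_i,x_{i,<t},\Pi).$$

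The conditioning includes the whole record, past and future. The chain rule bounds the sum of the Bernoulli divergences:

$$\sum_{i,t}\mathbb E\,\mathrm{kl}(\hat p_{it}\|p_i)\le\sum_iI(Z_i;\Pi)\le H+O(n).$$

Choose $c$ with $p_{\max}\le n^{-2c}$. Use $\mathrm{kl}(\hat p\|p)\ge\hat p\,(\log(\hat p/p)-1)$ when $\hat p>n^{-c}$. This gives, in all cases,

$$\hat p_{it}^2\le n^{-c}\hat p_{it}+\frac{\mathrm{kl}(\hat p_{it}\|p_i)}{c\log n-1}.$$

Consequently,

$$\Big\langle\frac1k\sum_i\hat p_{it}^2\Big\rangle\to0.\tag{M.15}$$

The conditioning variables determine $e_{it}$, and $x_{it}$ is independent of $e_{it}$. So for every $q$,

$$\mathbb E[\hat p_{it}|e_{it}|^q]=\mathbb E[x_{it}|e_{it}|^q]=p_i\,\mathbb E|e_{it}|^q.\tag{M.16}$$

*Step 2: a test for correlation.* Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\Pi$. Let $\hat{\mathbb E}$ average over independent $x_i\sim\mathrm{Bernoulli}(\hat p_{it})$. The chain rule applied to Eq. (M.12), followed by the Donsker–Varadhan inequality, gives

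$$\Gamma\ge\sum_t\mathbb E\,\mathrm{KL}\Big(P_{x_t|\mathcal G_t}\,\Big\|\,\bigotimes_i\mathrm{Bernoulli}(\hat p_{it})\Big)\ge T\big\langle\Psi_t(x_t)-\log\hat{\mathbb E}e^{\Psi_t}\big\rangle\tag{M.17}$$

for any $\mathcal G_t$-measurable functions $\Psi_t$ on $\{0,1\}^n$. Suppressing $t$, choose

$$\Psi(x)=-\frac{(U(x)-\theta)^2+|K(x)-M|}{2\rho},$$

where

$$U(x)=\frac1{\sqrt k}\sum_ie_i(x_i-p_i),\qquad K(x)=\frac1k\sum_ie_i^2x_i,\qquad\theta=\frac{M(f-m)}{M+\rho}.$$

At the true spikes, $K-M=k^{-1}\sum_ie_i^2(\tilde x_i+p_i^2)$ is negligible. Also

$$U-\theta=\frac{\rho U-M\xi-M(S-m)}{M+\rho},$$

whose second moment given $\mathcal F_t$ is $\rho M/(M+\rho)$ plus a negligible term. Thus

$$\langle\Psi_t(x_t)\rangle=-\tfrac12\langle M_t/(M_t+\rho)\rangle+o(1).\tag{M.18}$$

*Step 3: independent spikes score badly.* Under $\hat{\mathbb E}$, the variable $U(x)$ is a sum of independent terms with total variance $\hat M=k^{-1}\sum_ie_i^2\hat p_i(1-\hat p_i)$. A Gaussian $U$ of this variance has $\mathbb Ee^{-(U-\theta)^2/2\rho}\le\sqrt{\rho/(\rho+\hat M)}$, whatever its mean. Replace $K(x)$ by $\hat M$, and then apply Lindeberg's replacement bound to $U(x)$:

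$$\hat{\mathbb E}e^\Psi\le e^{-|\hat M-M|/2\rho}\sqrt{\frac\rho{\rho+\hat M}}+\varepsilon\le\sqrt{\frac\rho{\rho+M}}+\varepsilon .$$

The last step holds because $\frac12\log(\rho+M)$ is $1/(2\rho)$-Lipschitz in $M$. The error is

$$\varepsilon=C\Big[k^{-3/2}\sum_i\hat p_i|e_i|^3+k^{-1}\Big(\sum_i\hat p_ie_i^4\Big)^{1/2}+k^{-1}\sum_i\hat p_i^2e_i^2\Big].$$

The first term is the Lindeberg error, and the other two bound $\hat{\mathbb E}|K-\hat M|$. By Eq. (M.16), the first two have mean $O(k^{-1/2})$. The time-averaged mean of the third tends to zero, by Cauchy–Schwarz and Eqs. (M.15) and (M.16).

Since $e^\Psi\le1$, we may replace $\varepsilon$ by $\min(\varepsilon,1)$. Then

$$\log\hat{\mathbb E}e^\Psi\le-\tfrac12\log(1+M/\rho)+\min(\varepsilon,1)\sqrt{1+M/\rho}.$$

The last term averages to $o(1)$ by Cauchy–Schwarz. With Eqs. (M.17) and (M.18), this proves Eq. (M.14). ∎

**Proof of Theorem 1.** Since $W_i$ and $X_i$ are independent, $I(W_i;X_i,\Pi)=I(Z_i;\Pi)-I(X_i;\Pi)$. Sum over $i$ and use Lemma 2 and Eq. (M.11). The two terms $H$ cancel. By Lemma 1, $M_t/N_t$ differs negligibly from $1-\rho/N_t$. ∎

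## M3 The optimal learning curve

### M3.1 The local posterior

We now show that the products of presynaptic activity and feedback account for essentially all the information allowed by Lemma 2. Put

$$\zeta_{it}=z_t\tilde x_{it}/\sqrt k,\qquad\zeta^\circ_{it}=\zeta_{it}-\mathbb E[\zeta_{it}\mid\mathcal F_t],$$

so that $|\zeta_{it}|\le k^{-3/8}$. From here on, $\mathcal F_t$ may also contain independent auxiliary randomness.

**Lemma 3.** *We have $|\mathbb E[\zeta_{it}\mid\mathcal F_t]|\le v_i|e_{it}|/k$, and*

$$\mathbb E[\zeta_{it}\mid\mathcal F_t]=\frac{v_i}k(e_{it}+\text{negligible}),\qquad\mathbb E[\zeta_{it}^2\mid\mathcal F_t]=\frac{v_i}k(N_t+\text{negligible}).$$

*Proof.* Let $z^{(1)}$ and $z^{(0)}$ be the values of $z_t$ with $x_{it}$ forced to $1$ and to $0$. The two conditional moments equal

$$\frac{v_i}{\sqrt k}\mathbb E[z^{(1)}-z^{(0)}\mid\mathcal F_t]\qquad\text{and}\qquad\frac{v_i}k\mathbb E\big[(1-p_i)(z^{(1)})^2+p_i(z^{(0)})^2\mid\mathcal F_t\big].$$

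The quantity $\sqrt k\,(z^{(1)}-z^{(0)})$ lies between $0$ and $e_{it}$. It equals $e_{it}$ unless $|f_t-m_t|+|e_{it}|/\sqrt k>b$, and the indicator of that event is negligible by Chebyshev's inequality.

Both $(z^{(1)})^2$ and $(z^{(0)})^2$ are within $2b|e_{it}|/\sqrt k$ of $z_t^2$. By Lemma 1, $\mathbb E[z_t^2\mid\mathcal F_t]-N_t$ is negligible. ∎

For tame $\mathcal F_t$-measurable $h_t$, it follows that

$$\begin{aligned}\sum_th_t\zeta_{it}&=\sum_th_t\zeta_{it}^\circ+\frac{v_i}k\sum_th_te_{it}+o(1),\\ \sum_th_t\zeta_{it}^2&=\frac{v_i}k\sum_th_tN_t+o(1).\end{aligned}\tag{M.19}$$

The errors are in $L^1$, uniformly in $i$. For the second line, the martingale part has variance at most $k^{-3/4}\sum_t\mathbb E[h_t^2\zeta_{it}^2]\le k^{-3/4}n^{o(1)}$.

For a candidate path $W'$, define

$$L_i(W')=\prod_{t\le T}\Big(1+\frac{[W'(t/n)-w_{it}]_b\;\zeta_{it}}{N_t}\Big),\qquad\tilde\pi_i(dW')\propto L_i(W')\,\pi(dW').$$

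Each factor is $1+O(k^{-1/4})$. Let $W'$ be either $W_i$ or an independent draw from $\pi$, and put $e'_t=W'(t/n)-w_{it}$. This is tame, so its clipping has a vanishing effect. Expanding the logarithm to second order and using Eq. (M.19) gives

$$\log L_i(W')=\sum_t\frac{e'_t\zeta_{it}^\circ}{N_t}+\frac{v_i}{2k}\sum_t\frac{e_{it}^2-(e'_t-e_{it})^2}{N_t}+o(1),\tag{M.20}$$

again in $L^1$ and uniformly in $i$. This has the form of the white-noise log likelihood used in [1].

**Lemma 4.** $\frac1n\sum_i\mathbb E\,\mathrm{KL}(P_{W_i|X_i,\Pi}\,\|\,\tilde\pi_i)\to0$.

*Proof.* Freeze a value of $\Pi$. Under the prior law of $Z_i$, each factor of $L_i(W_i)$ has mean one given the target, seeds and earlier spikes. So $L_i(W_i)$ is the density of a probability law $Q_i$ for $Z_i$. Under $Q_i$, the conditional law of $W_i$ given $X_i$ is $\tilde\pi_i$.

By Eq. (M.20), $\sum_i\mathbb E\log L_i(W_i)=\frac T2\langle M_t/N_t\rangle+o(n)$. Lemma 2 therefore gives

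$$\sum_i\mathbb E\,\mathrm{KL}(P_{Z_i|\Pi}\|Q_i)=\sum_i\big[I(Z_i;\Pi)-\mathbb E\log L_i(W_i)\big]\le H+o(n).\tag{M.21}$$

By the chain rule, the left side is the sum in the lemma plus the divergences between the marginals of the $X_i$. It remains to show that the latter total at least $H$.

Let $A_i$ be the set of private histories consistent with the bits that $i$ sent in $\Pi$. The posterior of $X_i$ is supported on $A_i$, so its divergence is at least $-\log Q_i(A_i)$. Factor $\prod_iQ_i(A_i)$ over bits. The factor for a bit is its probability under the sender's $Q_i$, given consistency with that sender's earlier bits.

A bit sent before step $t$ involves only spikes before $t$. Their joint law with the seeds under $Q_i$ depends only on the record preceding the bit. Each factor is therefore a probability mass function $q(\text{bit}\mid\text{preceding record})$. Gibbs' inequality gives $-\sum_i\mathbb E\log Q_i(A_i)\ge H$. ∎

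### M3.2 Comparison with one weight in white noise

For continuous $\tilde N\ge\rho$, define

$$F[\tilde N](u)=\int\nu\,d_{\nu/\tilde N}(u)\,\lambda(d\nu),\qquad D_t=\mathbb E\Big[\frac1k\sum_iv_i\sigma_{it}^2\,\Big|\,\Pi_t\Big].$$

Write $A_t\gtrsim A'_t$, or $A'_t\lesssim A_t$, when $\langle(A'_t-A_t)_+\rangle\to0$.

**Lemma 5.** *(i) If $N_t\gtrsim\tilde N(t/n)$, then $D_t\gtrsim F[\tilde N](t/n)$.*

*(ii) If $N_t\lesssim\tilde N(t/n)$, then $D_t\lesssim F[\tilde N](t/n)$.*

*Proof.* By bounded convergence, it suffices to prove the corresponding $L^1$ statements at $t=\lfloor un\rfloor+1$, for each fixed $u\in(0,\alpha)$. We apply the preceding lemmas with horizon $t-1$.

*A common limit theorem.* Write $\tilde N_s=\tilde N(s/n)$. Set $\omega_s=1/N_s$ in case (i) and $\omega_s=1/\tilde N_s$ in case (ii). In both cases set $\kappa_s=(1/\tilde N_s-\omega_s^2N_s)_+$. These quantities are public and at most $1/\rho$. The hypothesis of either case gives

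$$\big\langle|\omega_s^2N_s+\kappa_s-1/\tilde N_s|\big\rangle\to0.\tag{M.22}$$

For each synapse, take independent standard normals $G_{is}$, revealed at step $s$, and independent paths $W_i^1,\dots,W_i^\ell$ drawn from $\pi$. Put $W_i^0=W_i$ and $g_s^a=W_i^a(s/n)-W_i(s/n)$. Define

$$\eta_{is}=\omega_s\zeta_{is}^\circ+\sqrt{v_i\kappa_s/k}\;G_{is},\qquad\Lambda_i^a=\sum_{s<t}\Big[g_s^a\eta_{is}-\frac{v_i(g_s^a)^2}{2k\tilde N_s}\Big].$$

Consider a sequence of pairs $i\ne j$ with $\nu_i\to\nu$ and $\nu_j\to\nu'$. Their $2\ell+2$ paths have a law that does not depend on $n$, and are almost surely bounded and Riemann integrable. The $\eta_{is}$ are martingale differences with the following properties.

- They satisfy the Lindeberg condition, because $|\zeta^\circ_{is}|\le2k^{-3/8}$ and the Gaussian terms have variance $O(1/n)$.
- By Lemma 3 and Eq. (M.22), in probability,
$$\sum_{s<t}g_s^ag_s^{a'}\,\mathbb E[\eta_{is}^2\mid\mathcal F_s]-\nu\int_0^u\frac{(W_i^a-W_i)(W_i^{a'}-W_i)}{\tilde N}\to0 .$$
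- The summed covariances between $i$ and $j$ vanish. Indeed, forcing both spikes as in Lemma 3 gives $|\mathbb E[\zeta_{is}\zeta_{js}\mid\mathcal F_s]|\le4bv_iv_j|e_{is}|k^{-3/2}$, whose sum has mean $O(k/n)$. Products of conditional means contribute $O(1/n)$.

The martingale central limit theorem states that the Lindeberg condition and convergence in probability of conditional covariances to constants imply a Gaussian limit [14, Corollary 3.1]. Apply it conditionally on the paths. The vectors $(W_i^a(t/n),\Lambda_i^a)_{a\le\ell}$ and their counterparts for $j$ converge jointly, to independent limits. In the limit, $\Lambda^a$ is the log likelihood ratio of $W^a$ against the true path $W^0$ in the white-noise channel with $J=\nu/\tilde N$.

Let $\psi$ be a continuous function of this vector with $|\psi|\le C(1+\max_a|W^a|^2)$. Write $\psi_i$ for its value at synapse $i$, and $\mathbb E_\nu\psi$ for its limiting mean. The weights $v_i/k$, placed at the points $\nu_i$, converge weakly to $\nu\lambda(d\nu)$. Computing first and second moments with the pair limit gives

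$$\frac1k\sum_iv_i\psi_i\to\int\nu\,\mathbb E_\nu\psi\;\lambda(d\nu)\qquad\text{in }L^2.\tag{M.23}$$

*Case (i).* Give synapse $i$ two further kinds of data: the list $W_i^0,\dots,W_i^\ell$ in uniformly random order, and the observations $\sqrt{v_i\kappa_s/k}\,W_i(s/n)+G_{is}$ for $s<t$. This can only reduce its expected posterior variance given $\mathcal D_{it}$.

If $\tilde\pi_i$ is updated with these data, entry $a$ receives weight proportional to $L_i(W_i^a)$ times the Gaussian likelihood of the new observations. By Eqs. (M.20) and (M.22), for bounded $\nu_i$ this weight is proportional to $\exp(\Lambda_i^a+o_P(1))$.

Updating two distributions with the same data cannot increase their expected divergence. By Lemma 4 and Pinsker's inequality, the exact posterior on the list is therefore within $o(1)$ of this one in expected total variation, on average over $i$. The same holds with weights $v_i/k$, because the rates are uniformly integrable.

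Take $\psi$ to be the variance of the values $W^a$ under weights proportional to $e^{\Lambda^a}$, $0\le a\le\ell$. Since these values are tame, Eq. (M.23) yields

$$\mathbb E\Big(\int\nu\,\mathbb E_\nu\psi\,d\lambda-D_t\Big)_+\to0 .$$

As $\ell\to\infty$, the strong law of large numbers and Bayes' formula show that $\psi$ converges almost surely to the posterior variance in the white-noise channel. Fatou's lemma completes case (i).

*Case (ii).* For $1\le a\le\ell$, the synapse can use its data and the auxiliary randomness to compute

$$\tilde\Lambda_i^a=\sum_{s<t}\Big[W_i^a(s/n)\Big(\omega_s\zeta_{is}+\sqrt{v_i\kappa_s/k}\,G_{is}\Big)-\frac{v_i\big(W_i^a(s/n)-w_{is}\big)^2}{2k\tilde N_s}\Big].$$

Defining $\tilde\Lambda_i^0$ by the same formula, Eq. (M.19) gives $\tilde\Lambda_i^a-\tilde\Lambda_i^0=\Lambda_i^a+o_P(1)$.

Estimate the target by the mean of $W_i^a(t/n)$, $1\le a\le\ell$, under weights proportional to $e^{\tilde\Lambda_i^a}$, clipped to a fixed interval $[-A,A]$. Given $\mathcal D_{it}$, the mean squared error of this estimate is at least $\sigma_{it}^2$. Let $\psi$ be its squared error with $\Lambda$ in place of $\tilde\Lambda$. Equation (M.23) yields

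$$\mathbb E\Big(D_t-\int\nu\,\mathbb E_\nu\psi\,d\lambda\Big)_+\to0 .$$

Let $\ell\to\infty$ and then $A\to\infty$. By the strong law and dominated convergence, the integral tends to $F[\tilde N](u)$. ∎

### M3.3 Proof of Theorem 2

Let $\Phi[\tilde N]=\rho+\beta F[\tilde N]$. By Sec. S4, its iterates converge uniformly to $\rho+\mathcal E_\beta$ from any continuous starting function $\tilde N\ge\rho$.

(a) Given $\mathcal D_{it}$, the PSP and the target are independent. Equation (4) thus gives $\mathbb E[e_{it}^2\mid\mathcal D_{it}]\ge\beta\sigma_{it}^2$. By Eq. (M.9), $N_t\ge\rho+\beta D_t$.

By Lemma 5(i), $N_t\gtrsim\tilde N(t/n)$ now implies $N_t\gtrsim\Phi[\tilde N](t/n)$. Iterating from $\tilde N=\rho$ gives $N_t\gtrsim\rho+\mathcal E_\beta(t/n)$. Finally, $\mathbb E\delta_t^2=\mathbb Ef_t^2-\rho\ge\mathbb EN_t-\rho$.

(b) The rule is defined recursively in $t$. It satisfies (A) by Jensen's inequality, and Eq. (4) with equality. Also $\mathbb E[e_{it}\mid\mathcal D_{it}]=0$, so $m_t=0$ and $\mathbb E\delta_t^2=\mathbb EN_t-\rho$. By Eq. (M.9) and Lemma 1, $N_t-\rho-\beta D_t$ is negligible.

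We have $D_t\le\mathbb E[k^{-1}\sum_iv_iW_i(t/n)^2\mid\Pi_t]$, and the sum concentrates because the targets are independent. Hence $N_t\lesssim\rho+\beta\,\mathbb EW(t/n)^2$. Iterating Lemma 5(ii) from this bound gives $N_t\lesssim\rho+\mathcal E_\beta(t/n)$. Part (a) supplies the other direction. ∎

# Supplementary Math Note

## S4 The learning-curve equation

Fix $u$. Let $\mathcal V(J)$ be the least mean squared error for $W(u)$ given observations on $[0,\alpha]$ with bounded measurable intensity $J$.

If $J'\ge J$, the channel $J'$ is equivalent to the channel $J$ together with an independent channel $J'-J$. Reveal the first completely and the second progressively. The filtering equation [15, Theorem 8.1] states that the conditional mean of $W(u)$ then has increments $\sqrt{J'(r)-J(r)}\,C_r\,d\hat B_r$. Here $\hat B$ is a Brownian motion and $C_r$ is the current conditional covariance of $W(u)$ and $W(r)$. Therefore

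$$0\le\mathcal V(J)-\mathcal V(J')=\int(J'-J)\,\mathbb EC_r^2\,dr\le\sup_{r\le\alpha}\mathbb EW(r)^4\int(J'-J).$$

Comparing two arbitrary intensities with their maximum gives $|\mathcal V(J)-\mathcal V(J')|\le C\int|J-J'|$. Since $d_J(u)=\mathcal V(J1_{[0,u]})$ and $W$ is mean-square continuous, $d_J$ is continuous. Since $\lambda$ has finite variance, continuous $N,N'\ge\rho$ satisfy

$$|F[N](u)-F[N'](u)|\le C\int_0^u|N-N'|.$$

The $j$th iterate of $\Phi$ thus has Lipschitz constant at most $(\beta C\alpha)^j/j!$ in the uniform norm. It follows that $\Phi$ has a unique fixed point, to which all its iterates converge.

## S5 The two-variable rule: proof of Proposition 3

Let $a=e^{-1/(\tau_0n)}$ and $\mathsf G_t=\operatorname{diag}(g_i)$, where $g_i=d_{\nu_i}(t/n)/N(t/n)$. These gains lie in $[c,C]$ and change by $O(1/n)$ per step. Put

$$\Sigma_t=\mathbb E\,e_te_t^\top,\qquad\mathsf R=\mathbb E\,x_tx_t^\top=\operatorname{diag}(v_i)+pp^\top .$$

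The error evolves as $e_{t+1}=ae_t-\mathsf G_tx_tf_t/\sqrt k$, plus independent noise of covariance $(1-a^2)\sigma^2_{\rm prior}I$. Separating the conditional mean given $e_t$,

$$\Sigma_{t+1}\preceq(aI-\mathsf G_t\mathsf R/k)\Sigma_t(aI-\mathsf G_t\mathsf R/k)^\top+\frac1k\mathsf G_t\,\mathbb E[f_t^2x_tx_t^\top]\,\mathsf G_t+O(1/n)I.$$

Expanding fourth moments of the independent spikes gives, for an absolute constant $C_1$,

$$\mathbb E[f_t^2x_tx_t^\top]\preceq C_1\big(\mathbb Ef_t^2+\|\Sigma_t\|/k\big)\mathsf R .$$

We first bound $\|\Sigma_t\|$ for as long as $\mathbb Ef_s^2\le\sup N+1$ at all earlier steps. The matrix $\mathsf A=\mathsf G_t^{1/2}\mathsf R\mathsf G_t^{1/2}/k$ has norm $O(k/n)$, so $(aI-\mathsf A)^2\preceq I-\mathsf A$ for large $n$. Suppose that $\Sigma_t\preceq c_t\mathsf G_t$, with $c_t\ge C_1(\sup N+2)$ and $\|\Sigma_t\|\le k$. Then

$$\mathsf G_t^{-1/2}\Sigma_{t+1}\mathsf G_t^{-1/2}\preceq c_t(I-\mathsf A)+c_t\mathsf A+O(1/n)I .$$

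We may therefore take $c_{t+1}=(1+C/n)c_t$. By induction, $\|\Sigma_t\|\le C$.

This bound has three consequences:

- $n^{-1}\sum_i|(\Sigma_tp)_i|=O(k/n)$;
- $\mathbb Ef_t^2=\rho+n^{-1}\sum_j\nu_j(\Sigma_t)_{jj}+o(1)$;
- $\mathbb E[f_t^2\mid x_{it}=1]=\mathbb Ef_t^2+O(k^{-1/2})$.

The exact recursion for $y_i=(\Sigma_t)_{ii}$ therefore reads

$$n\,\Delta y_i=-\frac2{\tau_0}(y_i-\sigma^2_{\rm prior})-2\nu_ig_iy_i+\nu_ig_i^2\Big(\rho+\frac1n\sum_j\nu_jy_j\Big)+r_i ,$$

where $n^{-1}\sum_i|r_i|\to0$ uniformly in $t$. By Eqs. (3) and (5), $d_{\nu_i}(t/n)$ satisfies the same linear recursion with a remainder of the same kind.

Gronwall's inequality gives $n^{-1}\sum_i|y_i-d_{\nu_i}(t/n)|\to0$, and so $\mathbb Ef_t^2=N(t/n)+o(1)$. For large $n$ the provisional bound on $\mathbb Ef_t^2$ thus never fails. ∎

## S6 The cost of sampling, and equality in Theorem 1

*Proof of Corollary 4.* If $W$ is stationary and $J$ is nondecreasing, then $d_J$ is nonincreasing: discard the earliest observations and shift time. The iterates of $\Phi$ from a constant are therefore nonincreasing, and so are $\mathcal E_\beta$ and each $d_\nu$.

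Their limits are stationary points of Eq. (5). Hence $E_\beta=\mathcal E_\beta(\infty)$ solves $E_\beta=\beta h(\rho+E_\beta)$, where

$$h(N)=\int\frac{2\sigma_{\rm prior}^2\,\nu}{1+\sqrt{1+2\tau_0\sigma^2_{\rm prior}\nu/N}}\,\lambda(d\nu).$$

The function $h$ increases and $h(N)/\sqrt N$ decreases. So $h(\rho+E)/E$ strictly decreases, the solution is unique, and $r=E_2/E_1>1$. Moreover

$$2\le r=\frac{2h(\rho+E_2)}{h(\rho+E_1)}\le2\sqrt r ,$$

which gives $r\le4$.

As $\rho\to0$, $E_\beta$ decreases to the positive solution of $\sqrt E=\beta h(E)/\sqrt E$, which is at most $\beta\sigma^2_{\rm prior}$. As $\tau_0\to\infty$,

$$\sqrt{\tau_0/N}\;h(N)\to\sqrt2\,\sigma_{\rm prior}\int\sqrt\nu\,\lambda(d\nu)$$

uniformly for bounded $N>0$. Therefore $r\to4$. ∎

For equality in Theorem 1, take fixed standard normal targets, equal rates and the posterior-mean rule. Each $\mathbb E\sigma_{it}^2$ is nonincreasing in $t$. Theorem 2(b) then gives $n^{-1}\sum_i\mathbb E\sigma^2_{i,T+1}\le d(\alpha)+o(1)$. By the Gaussian maximum-entropy bound and Jensen's inequality,

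$$\sum_iI(W_i;\mathcal D_{i,T+1})\ge\frac n2\log\frac1{d(\alpha)}-o(n)=\frac n2\int_0^\alpha\frac{d(u)}{\rho+d(u)}\,du-o(n).$$

Section M3.3 shows that $\langle|N_t-\rho-d(t/n)|\rangle\to0$. This lower bound therefore matches the first upper bound in Eq. (2).

## S7 Sharing spikes: proof of Proposition 5

Use zero PSPs for the first $2n$ steps. Each synapse then broadcasts its first $\lceil4k\rceil$ spike times, padded if necessary, and a flag saying whether it had more. This takes at most $Cnk\log n$ bits. From then on, each PSP is the mean of its target given the record at that moment. Condition (A) holds by Jensen's inequality.

A flag is raised with probability at most $ne^{-ck}$, and this event contributes $o(1)$ to the error. Otherwise the $2n\times n$ spike matrix $\mathsf X$ is public, and the posterior covariance is $(I+\mathsf X^\top\mathsf X/(k\rho))^{-1}$. The expected posterior covariance is at most the prior covariance $I$, so the mean of the inputs contributes at most $k/n$. For $t>2n$,

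$$\mathbb E\delta_t^2\le\frac1n\,\mathbb E\operatorname{tr}\Big(I+\frac{\mathsf X^\top\mathsf X}{k\rho}\Big)^{-1}+o(1).$$

Up to a rank-one term, $\mathsf X/\sqrt k$ has independent centered entries of variance $(1+o(1))/n$, bounded by $k^{-1/2}\to0$. The Marchenko–Pastur theorem under the Lindeberg condition [16, Theorem 3.10] applies. It gives a limiting spectral distribution for $\mathsf X^\top\mathsf X/k$ supported on $[(\sqrt2-1)^2,(\sqrt2+1)^2]$. Hence

$$\mathbb E\delta_t^2\le\frac{\rho}{(\sqrt2-1)^2}+o(1)\le6\rho+o(1).\qquad∎$$
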